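# On the Dimension Gap Between the Mordukhovich and the Rubinov Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** For a difference of sublinear (DS) functions of two variables, Baier, Farkhi and Roshchina proved that the Mordukhovich symmetric subdifferential at the origin equals the Rubinov subdifferential. We study how much of this equality survives for DS functions of more variables. In $\mathbb R^3$ the two sets always have the same Hausdorff dimension, although the Rubinov subdifferential need not be a Borel set. For every $n\ge4$ we construct a DS function on $\mathbb R^n$ whose Rubinov subdifferential has dimension at most $\lceil\sqrt{n-1}\,\rceil$, while its symmetric subdifferential has positive $(n-1)$-dimensional measure.

In the opposite direction, we prove that $D+1\le(\lfloor d\rfloor+1)(b+1)$ for every DS function. Here $D$ and $d$ are the Hausdorff dimensions of the symmetric and the Rubinov subdifferential, and $b$ is the packing dimension of the set of limiting gradients. For all integers $2\le b<d$, equality is attained in $\mathbb R^{(d+1)(b+1)}$.

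**2020 Mathematics Subject Classification.** Primary 49J52; Secondary 26B25, 28A78, 52A20

**Key words:** Mordukhovich subdifferential, Rubinov subdifferential, directed sets, differences of sublinear functions, Hausdorff dimension

## 1 Introduction

The Mordukhovich subdifferential [15] gives sharp optimality conditions, but it is defined by an outer limit, and its sum rule is in general an inclusion. The directed subdifferential [3], built on the directed sets of [1, 2], has an exact sum rule. Its visualization, the Rubinov subdifferential, is assembled from differences of supporting faces.

Baier, Farkhi and Roshchina [4] connected the two notions for DS functions on $\mathbb R^2$. At the origin, the Rubinov subdifferential equals the Mordukhovich symmetric subdifferential [4, Theorem 3.14], and an explicit part of it equals the Mordukhovich subdifferential [4, Theorem 3.13]. They left higher dimensions for future research. The directed subdifferential and its calculus were later extended to much larger classes of functions on $\mathbb R^n$ [5, 6, 7], but [7] still quotes the link with the symmetric subdifferential as a planar result.

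Some loss must be expected for $n\ge3$, since the extreme points of a convex body need not form a closed set (see Collier [9]). On the other hand, a standard property of directional derivatives makes the Rubinov subdifferential dense in the symmetric one (Lemma 2.1). The question is therefore how much the closure adds. Dimensions of subdifferential graphs are estimated in [10] for semialgebraic functions and by Fu, Pokorný and Rataj [12] for differences of convex (DC) functions. The latter estimate implies that the added set has dimension at most $n-1$. We know of no earlier comparison of the dimensions of the two subdifferentials.

Our main example, Theorem 3.4, shows that the added set can be almost everything. For every $n\ge4$ there is a DS function whose symmetric subdifferential has positive $(n-1)$-dimensional measure, while its Rubinov subdifferential lies on countably many Lipschitz surfaces of dimension $\lceil\sqrt{n-1}\,\rceil$. By Theorem 3.11, no dimension gap occurs for DS functions on $\mathbb R^3$, so the threshold $n=4$ is exact. The formula for the Mordukhovich subdifferential itself fails earlier: for every $n\ge3$ it can return a zero-dimensional set when the true dimension is $n-1$ (Theorem 3.7).

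Theorem 3.2 bounds the dimension of the Rubinov subdifferential of any DS function from below, in terms of the dimensions of the symmetric subdifferential and of the set of limiting gradients. Theorem 3.8 gives a two-parameter family of cases of equality. In particular, the order $\sqrt n$ is optimal if the dimension bound is imposed on the limiting gradients as well. We do not prove its optimality without this restriction.

Two ideas come from other areas. A minimum of $d$ maxima of $d$ variables is the analogue of the AND–OR formula, the usual example of a quadratic gap between certificate complexity and degree of Boolean functions (see [8]). Lemma 3.5 adapts the classical alternation of scales which produces zero-dimensional sets with a one-dimensional product (see [11, Chap. 7]).

Section 2 fixes the notation and collects known tools. The theorems are proved in Sect. 3. Section 4 describes the four-dimensional example and gives a non-Borel Rubinov subdifferential in $\mathbb R^3$. The remaining open question is stated in Sect. 5.

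## 2 Preliminaries

We write $\mathcal S_{n-1}$ for the unit sphere, $e^1,\dots,e^n$ for the standard basis, and $\Delta_r$ for the simplex of weights $\theta_1,\dots,\theta_r\ge0$ with sum one. The symbols cl, co, bd and ext denote the closure, the convex hull, the boundary and the set of extreme points. We put $A-B=\{a-b\mid a\in A,\ b\in B\}$.

For a nonempty convex compact set $A$, the *support function* is $\delta^*(l,A)=\max_{a\in A}\langle l,a\rangle$. The *supporting face* $Y(l,A)$ is the set of maximizers.

Throughout, $f=g-h$ with sublinear $g,h:\mathbb R^n\to\mathbb R$, whose convex subdifferentials at zero are $\partial g$ and $\partial h$. The *Fréchet subdifferential* and *superdifferential* of $f$ are (see [4, Lemma 2.4])

$$\partial_Ff(x)=\{v\mid\langle v,\cdot\rangle\le f'(x;\cdot)\},\qquad \partial_F^+f(x)=\{v\mid\langle v,\cdot\rangle\ge f'(x;\cdot)\}.\tag{1}$$

Both lie in $Y(x,\partial g)-Y(x,\partial h)$, and neither changes under positive scaling of $x$.

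*When no point is indicated, a subdifferential is taken at the origin.* By homogeneity, the *Mordukhovich subdifferential*, *superdifferential* and *symmetric subdifferential* are

$$\partial_Mf=\operatorname{cl}\bigcup_x\partial_Ff(x),\qquad \partial_M^+f=\operatorname{cl}\bigcup_x\partial_F^+f(x),\qquad \partial_M^0f=\partial_Mf\cup\partial_M^+f.\tag{2}$$

Likewise, the set $\partial_Bf$ of limiting gradients (the *Bouligand subdifferential*) is the closure of the set of all gradients of $f$.

A *frame* is an orthonormal tuple $\omega=(l_1,\dots,l_j)$ with $0\le j\le n$. We iterate directional derivatives, as in lexicographic differentiation [16], and also supporting faces:

$$f_\emptyset=f,\quad f_{(\omega,l)}=f_\omega'(l;\cdot),\qquad Y(\emptyset,A)=A,\quad Y((\omega,l),A)=Y(l,Y(\omega,A)).$$

Thus $Y(\omega,A)$ consists of the lexicographic maximizers of $(\langle l_1,\cdot\rangle,\dots,\langle l_j,\cdot\rangle)$ on $A$, and

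$$f_\omega=\delta^*(\cdot,Y(\omega,\partial g))-\delta^*(\cdot,Y(\omega,\partial h)).$$

Each $\langle l_i,\cdot\rangle$ is constant on these faces, so

$$f_\omega(x+e)=f_\omega(x)+f_\omega(e)\qquad(x\in\mathbb R^n,\ e\in\operatorname{span}\omega).\tag{3}$$

The *Rubinov subdifferential* $\partial_Rf$ is the visualization of the directed difference of $\partial g$ and $\partial h$ [2, 3]. It is defined recursively as the union of the positive part $\partial_Ff$, the negative part $\partial_F^+f$, and one further set for each $l\in\mathcal S_{n-1}$. This set is the $(n-1)$-dimensional visualization of the directed difference of $Y(l,\partial g)$ and $Y(l,\partial h)$, placed in the hyperplane $\langle l,\cdot\rangle=f(l)$. Unfolding the recursion gives

$$\partial_Rf=R(f)\cup R^+(f),\qquad R(f)=\bigcup_\omega\partial_Ff_\omega,\qquad R^+(f)=\bigcup_\omega\partial_F^+f_\omega.\tag{4}$$

Frames of length $n$ contribute only the end points of the directed intervals in the last step of the recursion. For $n=2$, Theorems 3.13 and 3.14 of [4] state that $\partial_Mf=R(f)$ and $\partial_M^+f=R^+(f)$.

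The first lemma is a standard property of directional derivatives (cf. [18, Chap. 8]).

**Lemma 2.1.** *We have $\bigcup_x\partial_Ff(x)\subset R(f)\subset\partial_Mf$ and $\bigcup_x\partial_F^+f(x)\subset R^+(f)\subset\partial_M^+f$.*

*Proof.* By symmetry we treat only the first chain. Its left inclusion follows from (1). For the right one it suffices, by iteration, to show $\partial_Mf_{(l)}\subset\partial_Mf$.

Let $v\in\partial_Ff_{(l)}(y)$. By [18, Proposition 8.5] there is a $C^1$ function $\chi$ with $\nabla\chi(y)=v$ such that $f_{(l)}-\chi$ has a strict local minimum at $y$. As $t\to\infty$, the functions $f(tl+\cdot)-f(tl)$ converge to $f_{(l)}$ locally uniformly. Hence $f(tl+\cdot)-\chi$ has local minimizers $y_t\to y$. Since $\nabla\chi(y_t)\in\partial_Ff(tl+y_t)$, the claim follows from (2). $\square$

We denote Hausdorff measure by $\mathcal H^s$, Hausdorff dimension by $\dim$, and packing dimension by $\operatorname{Dim}$. Both dimensions are countably stable and do not increase under locally Lipschitz maps, and $\dim\le\operatorname{Dim}$. For nonempty Borel sets [14, Theorem 8.10],

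$$\dim X+\dim Z\le\dim(X\times Z)\le\dim X+\operatorname{Dim}Z.\tag{5}$$

The boundary of a convex compact set in $\mathbb R^m$ is a Lipschitz image of a sphere, so its packing dimension is at most $m-1$.

By [12, Lemma 3.5], the graph of the Clarke subdifferential of a DC function on $\mathbb R^m$ has locally finite $m$-dimensional upper Minkowski content. In particular, its Hausdorff dimension is at most $m$. This has the following consequence.

**Lemma 2.2.** *The sets $\partial_Mf\setminus\partial_Ff$ and $\partial_M^+f\setminus\partial_F^+f$ have Hausdorff dimension at most $n-1$.*

*Proof.* A point $v$ of either set is a limit of Fréchet sub- or supergradients $v_k$ at points $x_k\ne0$. After scaling and passing to a subsequence, all $x_k$ lie on one facet of $[-1,1]^n$, say $x_k=(y_k,1)$.

Put $\phi=f(\cdot,1)$. Since $\langle v_k,x_k\rangle=f(x_k)$, we have $v_k=(w_k,\phi(y_k)-\langle w_k,y_k\rangle)$, where $w_k$ is a Clarke subgradient of $\phi$ at $y_k$. The Clarke subdifferential has a closed graph. Thus $v$ lies in the image of this graph under the locally Lipschitz map $(y,w)\mapsto(w,\phi(y)-\langle w,y\rangle)$. There are only $2n$ facets to consider. $\square$

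## 3 The Mordukhovich and the Rubinov Subdifferential in $\mathbb R^n$

We begin with the lower bound. It rests on a Carathéodory-type statement in which $\dim\partial_Rf$ replaces the dimension of the space.

**Lemma 3.1.** *Let $k=\lfloor\dim\partial_Rf\rfloor$. Every point of $\partial_M^0f$ is a convex combination of $k+1$ points of $\partial_Bf$.*

*Proof.* These convex combinations form a compact set. By Lemma 2.1 and the symmetry between $f$ and $-f$, it suffices to consider $v\in R(f)$.

Choose a longest frame $\omega$ with $v\in\partial_Ff_\omega$. Put $E=\operatorname{span}\omega$ and $\varphi=f_\omega-\langle v,\cdot\rangle\ge0$. By (3), $\varphi$ vanishes on $E$ and is invariant under translations by $E$.

Suppose that $\varphi(l)=0$ for a unit vector $l\in E^\perp$. Then $l$ minimizes $\varphi$, so $\varphi'(l;\cdot)\ge0$ and $v\in\partial_Ff_{(\omega,l)}$. This contradicts the choice of $\omega$. Hence $\varphi$ is positive on the unit sphere of $E^\perp$, and $\partial_Ff_\omega$ contains a neighborhood of $v$ in $v+E^\perp$. It follows that $\dim E^\perp\le k$.

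Let $\Gamma=\partial_Bf\cap(v+E^\perp)$. For almost every $x$, the faces $Y(x,Y(\omega,\partial g))$ and $Y(x,Y(\omega,\partial h))$ are single points $u$ and $w$. Then $\nabla f_\omega(x)=u-w\in v+E^\perp$, and $u+w$ is an extreme point of $\partial g+\partial h$.

By Straszewicz's theorem [17, Theorem 18.6], $u+w$ is a limit of exposed points. These have the form $u_j+w_j$ with $\{u_j\}=Y(x_j,\partial g)$ and $\{w_j\}=Y(x_j,\partial h)$. An extreme point of a Minkowski sum has a unique decomposition, so $u_j\to u$ and $w_j\to w$. Since $u_j-w_j=\nabla f(x_j)$, we obtain $u-w\in\Gamma$.

Thus $\nabla f_\omega\in\Gamma$ almost everywhere. Integration along lines gives $f_\omega\le\delta^*(\cdot,\operatorname{co}\Gamma)$. Together with $\langle v,\cdot\rangle\le f_\omega$, this yields $v\in\operatorname{co}\Gamma$. Now apply Carathéodory's theorem in $v+E^\perp$. $\square$

**Theorem 3.2.** *Every DS function $f$ on $\mathbb R^n$ satisfies*

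$$\dim\partial_M^0f+1\le\big(\lfloor\dim\partial_Rf\rfloor+1\big)\big(\operatorname{Dim}\partial_Bf+1\big).\tag{6}$$

*Proof.* By Lemma 3.1, $\partial_M^0f$ lies in a Lipschitz image of $\Delta_{k+1}\times(\partial_Bf)^{k+1}$. By (5), this product has Hausdorff dimension at most $k+(k+1)\operatorname{Dim}\partial_Bf$. $\square$

Our two main constructions are minima of support functions. The next lemma estimates their visualizations. Part (ii) allows a free choice of points, which we use to keep $R^+(f)$ small.

**Lemma 3.3.** *Let $A_1,\dots,A_r,S\subset\mathbb R^n$ be nonempty, convex and compact. Then*

$$f=\min_i\delta^*(\cdot,A_i)-\delta^*(\cdot,S)$$

*is a DS function with the following properties.*

*(i) If $v\in\partial_Ff_\omega$, then $v+Y(\omega,S)\subset Y(\omega,A_i)$ for some $i$.*

*(ii) For every choice of $a_i\in Y(\omega,A_i)$ we have $\partial_F^+f_\omega\subset\operatorname{co}\{a_1,\dots,a_r\}-Y(\omega,S)$.*

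*(iii) If $Y(x,A_i)=\{a_i\}$ for all $i$, $Y(x,S)=\{u\}$, and the numbers $\langle x,a_i\rangle$ are equal, then $\partial_F^+f(x)=\operatorname{co}\{a_1,\dots,a_r\}-u$.*

*Proof.* The identity $\min_ig_i=\sum_ig_i-\max_i\sum_{j\ne i}g_j$ shows that $f$ is DS. Repeated differentiation of the minimum gives a nonempty index set $I$ with

$$f_\omega=\min_{i\in I}\delta^*(\cdot,Y(\omega,A_i))-\delta^*(\cdot,Y(\omega,S)).$$

This implies (i). For $v\in\partial_F^+f_\omega$ it gives

$$\langle v,\cdot\rangle\ge\min_i\langle a_i,\cdot\rangle-\delta^*(\cdot,Y(\omega,S)),$$

and (ii) follows by separation. In (iii) we have $f'(x;\cdot)=\min_i\langle a_i-u,\cdot\rangle$, so (1) applies. $\square$

By a *Cantor set* we mean a perfect nowhere dense set $C\subset[0,1]$ containing $0$ and $1$. We enumerate its gaps as $I_k=(c_k^-,c_k^+)$ and denote their midpoints by $c_k$. Every open interval that meets $C$ contains infinitely many gaps.

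Let $X$ be a nonempty compact subset of a Euclidean space. Go through the members of a countable base of $X\times\mathbb R$ that meet $X\times C$, using a new index $k$ for each. In this way one can choose points $\lambda^k$, from any given dense subset of $X$, so that

$$\text{the set of cluster points of the sequence }(\lambda^k,c_k)\text{ is }X\times C.\tag{7}$$

We can now give the main example.

**Theorem 3.4.** *Let $n\ge4$ and $d=\lceil\sqrt{n-1}\,\rceil$. There is a DS function $f$ on $\mathbb R^n$ such that $\partial_Rf$ is covered by countably many Lipschitz images of subsets of $\mathbb R^d$, while $\mathcal H^{n-1}(\partial_M^0f)>0$. In particular,*

$$\dim\partial_Rf\le d<n-1=\dim\partial_M^0f.$$

*Proof.* Let $\Lambda\subset\mathbb R^{n-2}$ be a full-dimensional simplex. Split its $n-1\le d^2$ vertices into $r\le d$ nonempty groups of at most $d$ vertices each. Let $\Lambda_1,\dots,\Lambda_r$ be the convex hulls of the groups.

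Take a Cantor set $C$ of positive length. Choose $\lambda^k=(\lambda^k_1,\dots,\lambda^k_r)$ satisfying (7) for $X=\Lambda_1\times\dots\times\Lambda_r$. For $(y,s,\tau)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$ define

$$f(y,s,\tau)=\min_{1\le i\le r}\ \sup_{k}\big(\langle\lambda_i^k,y\rangle+c_ks+c_k^2\tau\big)-|\tau|.\tag{8}$$

This is the function of Lemma 3.3, where $S=\operatorname{co}\{-e^n,e^n\}$ and $A_i$ is the closed convex hull of the points $z_i^k=(\lambda_i^k,c_k,c_k^2)$. By (7),

$$A_i=\operatorname{co}\Big(\{z_i^k\mid k\in\mathbb N\}\cup\{(u,c,c^2)\mid u\in\operatorname{ext}\Lambda_i,\ c\in C\}\Big).\tag{9}$$

Call a frame *horizontal* if all its vectors have last coordinate zero. For horizontal frames $Y(\omega,S)=S$. For all others, $Y(\omega,S)$ is one of the points $\pm e^n$.

*Step 1: the set $R(f)$.* The last coordinate on $A_i$ ranges in $[0,1]$, so $A_i$ contains no translate of $S$. By Lemma 3.3(i), horizontal frames contribute nothing.

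Any other frame contains a vector $l$ for which $\langle l,\cdot\rangle$ is nonconstant on $L_i=\operatorname{aff}\Lambda_i\times\mathbb R^2$. This function is constant on the face $Y(\omega,A_i)$. Therefore the face lies in the boundary of $A_i$ relative to $L_i$. By Lemma 3.3(i), $R(f)$ is covered by the translates of these boundaries by $\pm e^n$. Since $\dim L_i\le d+1$, they are Lipschitz images of spheres of dimension at most $d$.

*Step 2: the set $R^+(f)$.* Given $\omega=(l_1,\dots,l_j)$, let $c_\omega\in C$ be a lexicographic maximizer on $C$ of

$$c\mapsto\big(\langle l_\nu,(0,c,c^2)\rangle\big)_{\nu=1}^j.$$

If $\omega$ is horizontal, these functions are linear in $c$, and we take $c_\omega\in\{0,1\}$.

The face $Y(\omega,A_i)$ contains one of the generating points in (9). If it contains $(u,c,c^2)$ with $c\in C$, then it also contains $(u,c_\omega,c_\omega^2)$, because the lexicographic order is translation invariant. Hence it contains $a_i(c_\omega)$, where $a_i(\cdot)$ is either a constant map with value $z_i^k$ or one of the maps $c\mapsto(u,c,c^2)$. There are only countably many choices of the tuple $(a_1(\cdot),\dots,a_r(\cdot))$.

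By Lemma 3.3(ii), every $v\in\partial_F^+f_\omega$ has the form

$$v=\sum_i\theta_ia_i(c)+te^n,\qquad\theta\in\Delta_r,\quad c\in[0,1],\quad t\in[-1,1].$$

Here $c\in\{0,1\}$ for horizontal frames, and $t\in\{-1,1\}$ otherwise. In both cases only $r\le d$ continuous parameters remain. Together with Step 1, this gives the covering of $\partial_Rf$.

*Step 3: the set $\partial_M^+f$.* Let $x_k=(0,2c_k,-1)$. Then

$$\langle x_k,(\lambda,c,c^2)\rangle=c_k^2-(c-c_k)^2.$$

So $Y(x_k,A_i)=\{z_i^k\}$ for every $i$, with the common support value $c_k^2$. Lemma 3.3(iii) gives

$$\Big(\sum_i\theta_i\lambda_i^k,\ c_k,\ c_k^2+1\Big)\in\partial_F^+f(x_k)\qquad(\theta\in\Delta_r).$$

Every point of $\Lambda$ is a convex combination of points of $\Lambda_1,\dots,\Lambda_r$. Thus (2) and (7) yield

$$\partial_M^+f\supset\{(\lambda,c,c^2+1)\mid\lambda\in\Lambda,\ c\in C\}.\tag{10}$$

This set projects onto $\Lambda\times C$, which has positive Lebesgue measure in $\mathbb R^{n-1}$. Finally, Lemma 2.2 gives $\dim\partial_M^0f\le n-1$. $\square$

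To attain equality in (6), we need convex sets whose extreme points form a zero-dimensional product, although their closures are large. For the next two lemmas, fix a Cantor set $C$ of length zero and Hausdorff dimension one. An example is the symmetric Cantor set with $2^\nu$ intervals of length $2^{-\nu}/(\nu+1)$ at stage $\nu$. For $N\subset\mathbb N$ put

$$U_N=\bigcup_{k\in N}I_k,\qquad\gamma_N(c)=\int_{U_N\cap[0,c]}(1,t)\,dt\in\mathbb R^2.$$

**Lemma 3.5.** *For every $r\ge1$ there are partitions $\mathbb N=N(i,0)\cup N(i,1)$, $i=1,\dots,r$, such that*

$$\dim\prod_{i=1}^r\gamma_{N(i,\sigma_i)}(C)=0\qquad\text{for all }\sigma\in\{0,1\}^r.$$

*Proof.* Choose $0=k_0<k_1<\dots$ with $\sum_{k>k_{\nu+1}}|I_k|\le(k_\nu+2)^{-\nu}$. Choose also a sequence $\sigma^\nu\in\{0,1\}^r$ taking every value infinitely often. Assign the indices $k_\nu<k\le k_{\nu+1}$ to $N(i,1-\sigma_i^\nu)$.

Fix $\sigma$, and let $\nu$ satisfy $\sigma^\nu=\sigma$. Removing the first $k_\nu$ gaps from $[0,1]$ leaves $k_\nu+1$ intervals. For every $i$, each of them meets $U_{N(i,\sigma_i)}$ in measure at most $(k_\nu+2)^{-\nu}$. So the product is covered by $(k_\nu+1)^r$ sets of diameter at most $\sqrt{2r}\,(k_\nu+2)^{-\nu}$. As $\nu$ can be arbitrarily large, its dimension is zero. $\square$

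**Lemma 3.6.** *Let $m\ge3$ and $r\ge1$. There are convex compact sets $K_1,\dots,K_r\subset\mathbb R^m$ and subsets $Z_i\subset K_i$ such that*

*(i) $\dim\prod_i\operatorname{ext}K_i=0$;*

*(ii) each point of $Z_i$ is the unique supporting point of $K_i$ in some direction $(y,-1)$, $y\in\mathbb R^{m-1}$;*

*(iii) the projection $W_i$ of $\operatorname{cl}Z_i$ onto the first $m-1$ coordinates has Hausdorff dimension $m-1$.*

*Proof.* Use the partitions of Lemma 3.5. We fix $i$, drop it from the notation, and write $\gamma_j=\gamma_{N(i,j)}$ for $j=0,1$. For $\lambda\in X=[0,1]^{m-2}$ put

$$P(\lambda,c)=\big(\lambda,\ (1-\lambda_1)\gamma_0(c)+\lambda_1\gamma_1(c)\big),\qquad T=P(X\times C).$$

Choose $\lambda^k\in(0,1)^{m-2}$ satisfying (7), and define

$$\varepsilon_k=\tfrac14\min\{\lambda_1^k,1-\lambda_1^k\}\,|I_k|^2,\qquad z_k=\tfrac12\big(P(\lambda^k,c_k^-)+P(\lambda^k,c_k^+)\big)-\varepsilon_ke^m.$$

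Let $Z=\{z_k\mid k\in\mathbb N\}$. By (7), $\operatorname{cl}Z=Z\cup T$. Let $K$ be the convex hull of this compact set.

(i) Since $P$ is affine in $\lambda$,

$$\operatorname{ext}K\subset Z\cup\Big(\{0,1\}^{m-2}\times\big(\gamma_0(C)\cup\gamma_1(C)\big)\Big).$$

Hence $\prod_i\operatorname{ext}K_i$ is covered by countably many isometric copies of the products in Lemma 3.5 and of their projections.

(ii) Fix $k$ and put

$$\eta_j(c)=\langle(c_k,-1),\gamma_j(c)\rangle=\int_{U_{N(i,j)}\cap[0,c]}(c_k-t)\,dt.$$

The maximum $\mu_j$ of $\eta_j$ on $C$ is attained at both $c_k^-$ and $c_k^+$. For $l=((\mu_0-\mu_1)e^1,c_k,-1)$ we have

$$\langle l,P(\lambda,c)\rangle=\mu_0-(1-\lambda_1)\big(\mu_0-\eta_0(c)\big)-\lambda_1\big(\mu_1-\eta_1(c)\big).\tag{11}$$

Thus $\langle l,\cdot\rangle\le\mu_0$ on $T$, and $\langle l,z_k\rangle=\mu_0+\varepsilon_k$.

Let $\nu\ne k$, and take $j$ with $\nu\in N(i,j)$. Then

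$$|\eta_j(c_\nu^+)-\eta_j(c_\nu^-)|=|I_\nu|\,|c_k-c_\nu|\ge\tfrac12|I_\nu|^2.$$

So the two nonnegative numbers $\mu_j-\eta_j(c_\nu^\pm)$ have mean at least $|I_\nu|^2/4$. By (11), $\langle l,z_\nu\rangle\le\mu_0-\varepsilon_\nu+\varepsilon_\nu=\mu_0$. Hence $Y(l,K)=\{z_k\}$.

(iii) Let $\zeta(\lambda,c)$ be the $(m-1)$-st coordinate of $P(\lambda,c)$. It is a Lipschitz function. Since $C$ has length zero,

$$\zeta(\lambda,c')-\zeta(\lambda,c)\ge\tfrac13(c'-c)\qquad\text{for }c<c',\ \lambda_1\in[\tfrac13,\tfrac23].$$

Therefore $(\lambda,c)\mapsto(\lambda,\zeta(\lambda,c))$ is a bi-Lipschitz map of $[\frac13,\frac23]^{m-2}\times C$ into $W$. By (5), its domain has dimension $m-1$. $\square$

A single set of this kind shows that the formula of [4, Theorem 3.13] can lose the largest dimension allowed by Lemma 2.2.

**Theorem 3.7.** *For every $n\ge3$ there is a concave DS function $f$ on $\mathbb R^n$ with $\dim R(f)=0$ and $\dim\partial_Mf=n-1$.*

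*Proof.* Apply Lemma 3.6 with $m=n$ and $r=1$, and put $f(x)=\min_{z\in K_1}\langle z,x\rangle$. Each $f_\omega$ is the corresponding minimum over a face of $K_1$. It has a linear minorant only if that face is a point. So $R(f)\subset\operatorname{ext}K_1$, which has dimension zero.

By (ii), all points of $Z_1$ are gradients of $f$. Hence $\partial_Mf\supset\operatorname{cl}Z_1$, and (iii) together with Lemma 2.2 gives $\dim\partial_Mf=n-1$. $\square$

With several such sets, the bound of Theorem 3.2 is attained.

**Theorem 3.8.** *Let $2\le b<d$ be integers and $n=(d+1)(b+1)$. There is a DS function $f$ on $\mathbb R^n$ with*

$$\dim\partial_Rf=d,\qquad\operatorname{Dim}\partial_Bf=b,\qquad\dim\partial_M^0f=n-1.$$

*Proof.* Apply Lemma 3.6 with $m=b+1$ and $r=d+1$. Write $x\in\mathbb R^n$ as

$$x=(\xi,y_1,\dots,y_r,\tau)\in\mathbb R^{r-1}\times(\mathbb R^{m-1})^r\times\mathbb R,$$

and set $\xi_r=0$. Define

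$$g_i(x)=\xi_i+\delta^*((y_i,\tau),K_i),\qquad f=\min_ig_i.$$

Each $g_i$ is the support function of an isometric copy $A_i$ of $K_i$. The sets $A_i$ are pairwise disjoint, because their $\xi$-components differ. We use Lemma 3.3 with $S=\{0\}$.

By part (i), $R(f)\subset\bigcup_iA_i$, so $\dim R(f)\le m\le d$. In part (ii) we choose extreme points $a_i$. Then $R^+(f)$ lies in a Lipschitz image of $\Delta_r\times\prod_i\operatorname{ext}K_i$, which has dimension $r-1=d$ by (5). Thus $\dim\partial_Rf\le d$.

If $f$ is differentiable at $x$, then $\nabla f(x)\in A_i$ for every active index $i$. So only one index is active, $f=g_i$ near $x$, and $\nabla f(x)$ is an exposed point of $A_i$. Hence $\partial_Bf$ lies in the union of the copies of $\operatorname{bd}K_i$, and $\operatorname{Dim}\partial_Bf\le b$.

Now choose any point in each $Z_i$, with a direction $(y_i,-1)$ as in Lemma 3.6(ii). Put $\tau=-1$ and choose $\xi$ so that all $g_i(x)$ are equal. Apply Lemma 3.3(iii), take the closure, and delete the last coordinate. The projection of $\partial_M^+f$ then contains all points

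$$(\theta_1,\dots,\theta_{r-1},\theta_1w_1,\dots,\theta_rw_r),\qquad\theta\in\Delta_r,\ w_i\in W_i.$$

Where all $\theta_i>0$, the tuple $(\theta,w_1,\dots,w_r)$ is a locally Lipschitz function of this point. By (5),

$$\dim\partial_M^0f\ge r-1+r(m-1)=n-1.$$

Theorem 3.2 now forces equality in all three estimates. $\square$

It remains to exclude a dimension gap in $\mathbb R^3$. We first show that interior extrema on a subspace force the Rubinov subdifferential to be large.

**Lemma 3.9.** *Let $V\subset\mathbb R^n$ be a linear subspace and $w\in V$. Let $Q$ be a convex compact set whose affine hull is a translate of $V$. Suppose that the maximum of $f-\langle w,\cdot\rangle$ over $Q$ is not attained on the relative boundary of $Q$. Then the orthogonal projection of $\partial_Rf$ onto $V$ has interior points in $V$. The same holds for the minimum.*

*Proof.* Let $L$ be a Lipschitz constant of $f$. For $w'\in V$ and $\kappa>0$, maximize

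$$f(x+y)-\langle w',x\rangle-\kappa\|y\|^2\qquad\text{over }x\in Q,\ y\in V^\perp.$$

For fixed $x$, the maximum over $y$ differs from $f(x)-\langle w',x\rangle$ by at most $L^2/(4\kappa)$. So for large $\kappa$ and all $w'$ near $w$, a maximizer has $x$ in the relative interior of $Q$. Then $w'+2\kappa y\in\partial_F^+f(x+y)\subset\partial_Rf$. For the minimum, replace $f$ by $-f$. $\square$

**Lemma 3.10.** *Let $n=3$ and $\mathcal H^2(\partial_Rf)=0$. Then $\partial_M^0f\setminus\partial_Rf$ is covered by countably many segments.*

*Proof.* Let $v\in\partial_M^0f\setminus\partial_Rf$ and $A=\partial g+\partial h$.

*Step 1: reduction to one-dimensional faces.* At each fixed point, the Fréchet sub- and superdifferential are closed subsets of $\partial_Rf$. Hence $v=\lim v_k$, where $v_k\in\partial_Ff(l_k)\cup\partial_F^+f(l_k)$ and the unit vectors $l_k\ne l$ converge to a unit vector $l$. We may assume that $(l_k-l)/\|l_k-l\|\to l'$. Then $\omega=(l,l')$ is a frame.

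By [17, Theorem 24.6], limits of points of $Y(l_k,\partial g)$ lie in $Y(\omega,\partial g)$, and likewise for $h$. Thus

$$v\in Y(\omega,\partial g)-Y(\omega,\partial h).$$

This set is not a single point, since otherwise $f_\omega$ would be linear and $v\in\partial_Rf$. So it is a segment, and so is $Y(\omega,A)$.

The face $Y(l,A)$ is two-dimensional for at most countably many $l$, and each such face has at most countably many edges. These cases contribute countably many segments.

In the remaining case, $Y(l,A)$ is a segment, and $v$ lies on the parallel segment $\Sigma_l=Y(l,\partial g)-Y(l,\partial h)$. It suffices to show that only countably many $l$ arise in this way.

*Step 2: coordinates.* Choose $i$ with $\langle l,e^i\rangle\ne0$. Since $\Sigma_l$ is orthogonal to $l$, there is $j\ne i$ such that $\Sigma_l$ is not orthogonal to $e=\pm e^j$.

The set $\partial_Ff(l)\cup\partial_F^+f(l)$ consists of those $w\in\Sigma_l$ for which $\langle w,e\rangle$ lies between $f'(l;e)$ and $-f'(l;-e)$. It does not contain $v$. So we can choose the sign of $e$ and a rational number $\alpha$ with

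$$\max\{f'(l;e),-f'(l;-e)\}<\alpha<\langle v,e\rangle.\tag{12}$$

Let $e'$ be the third basis vector, and put

$$x(p,t)=\operatorname{sgn}\langle l,e^i\rangle\,e^i+pe'+te,\qquad\psi(p,t)=f(x(p,t))-\alpha t.$$

The ray through $l$ meets this plane at parameters $(p_0,t_0)$. For large $k$, the ray through $l_k$ meets it at $(p_k,t_k)\to(p_0,t_0)$.

The function

$$\beta(p,t)=g'(x(p,t);e)+h'(x(p,t);-e)-\alpha$$

is upper semicontinuous and majorizes both one-sided $t$-derivatives of $\psi$. By (12), both one-sided limits of $\beta(p_0,\cdot)$ at $t_0$ are negative. Choose rationals $t^-<t_0<t^+$ such that $\beta(p_0,\cdot)<0$ on $[t^-,t^+]\setminus\{t_0\}$. Then choose an open interval $J\ni p_0$ with rational ends such that

$$\beta<0\quad\text{on }J\times\{t^-,t^+\}.\tag{13}$$

Define the continuous nonnegative function

$$\mu(p)=\max\{\psi(p,t'')-\psi(p,t')\mid t^-\le t'\le t''\le t^+\},\qquad p\in J.$$

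*Step 3: $\mu$ is convex.* Suppose that $\mu(\bar p)>0$, with the maximum attained at $t'<t''$. Choose $t^*\in(t',t'')$ with

$$\psi(\bar p,t')<\psi(\bar p,t^*)<\psi(\bar p,t''),$$

and put

$$\mu_+(p)=\max_{[t^*,t^+]}\psi(p,\cdot),\qquad\mu_-(p)=\min_{[t^-,t^*]}\psi(p,\cdot).$$

By continuity and (13), for $p$ in an interval around $\bar p$ neither extremum is attained at an end point.

Suppose that $\mu_+$ is not convex on this interval. Then there are $\rho\in\mathbb R$ and a subinterval $[p',p'']$ on which $\mu_+(p)-\rho p$ attains its maximum at neither end. The function $\psi(p,t)-\rho p$ then does not attain its maximum over $[p',p'']\times[t^*,t^+]$ on the boundary. By Lemma 3.9, this contradicts $\mathcal H^2(\partial_Rf)=0$. Hence $\mu_+$ is convex near $\bar p$. In the same way, $\mu_-$ is concave there.

Now $\mu\ge\mu_+-\mu_-$, with equality at $\bar p$. So $\mu$ has a local affine minorant touching it at $\bar p$. At a zero of $\mu$, the zero function is such a minorant. A continuous function with this property at every point of an interval is convex.

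*Step 4: counting.* Since $\psi(p_0,\cdot)$ decreases on $[t^-,t^+]$, we have $\mu(p_0)=0$. For large $k$ we have $\langle v_k,e\rangle>\alpha$. By (1), one of the one-sided $t$-derivatives of $\psi$ at $(p_k,t_k)$ is then positive, so $\mu(p_k)>0$. Therefore $p_0$ is an end point of the interval $\{\mu=0\}$.

The function $\mu$ is determined by the choice of coordinates and by rational data. Hence there are only countably many possible values of $p_0$. For each of them, $t_0$ is a point of nondifferentiability of the convex function $(g+h)(x(p_0,\cdot))$, because $Y(l,A)$ is not orthogonal to $e$. There are only countably many such points, and thus only countably many $l$. $\square$

**Theorem 3.11.** *Every DS function $f$ on $\mathbb R^3$ satisfies $\dim\partial_Rf=\dim\partial_M^0f$. Consequently, this equality holds for all DS functions on $\mathbb R^n$ if and only if $n\le3$.*

*Proof.* By Lemma 2.1, $\partial_Rf\subset\partial_M^0f$. If $\dim\partial_Rf\ge2$, the equality follows from Lemma 2.2. If $f$ is linear, both sets are the same point.

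In the remaining case, $f$ is not affine on some segment, so Lemma 3.9 gives $1\le\dim\partial_Rf<2$. Lemma 3.10 then yields the equality.

For the last assertion, the case $n=1$ is immediate, $n=2$ is [4, Theorem 3.14], and $n\ge4$ is Theorem 3.4. $\square$

**Remark 3.12.** For a DC function $f$, the directed subdifferential at $x$ equals that of $f'(x;\cdot)$ at zero [4, Proposition 3.15]. So Theorems 3.2 and 3.11 apply to $\partial_Rf(x)$, provided that the symmetric and the Bouligand subdifferential are taken for $f'(x;\cdot)$.

## 4 Examples

The first example shows what the visualization misses in the lowest dimension in which a gap occurs.

**Example 4.1.** In Theorem 3.4 let $n=4$, $\Lambda=\operatorname{co}\{0,e^1,e^2\}$, $\Lambda_1=\operatorname{co}\{e^1,e^2\}$ and $\Lambda_2=\{0\}$. With suitable $\lambda_k\in[0,1]$, formula (8) becomes

$$f=\min\Big\{\sup_k\big(\lambda_ky_1+(1-\lambda_k)y_2+c_ks+c_k^2\tau\big),\ \sup_k\big(c_ks+c_k^2\tau\big)\Big\}-|\tau|.$$

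For $c\in C$ and $x=(0,0,2c,-1)$ we have

$$f'(x;(y,s,\tau))=\min\{\max\{y_1,y_2\},0\}+cs+(c^2+1)\tau.$$

By Lemma 3.3, the frames beginning with $x/\|x\|$ contribute only points on the three edges of the triangle $\Lambda\times\{(c,c^2+1)\}$.

Each nearby direction $(0,0,2c_k,-1)$ contributes a segment in a neighboring triangle, running from a vertex to the opposite edge. By (10), the limits of these segments fill the solid triangle, and this happens for every $c\in C$. Thus $\dim\partial_Rf\le2$, while $\mathcal H^3(\partial_M^0f)>0$.

In the plane, $\partial_Rf=\partial_M^0f$ is compact. The second example shows that in $\mathbb R^3$, despite Theorem 3.11, $\partial_Rf$ need not even be a Borel set.

**Example 4.2.** Let $E\subset\{0,1\}^{\mathbb N}$ be analytic and not Borel. Let $H\subset\mathcal S_1$ be homeomorphic to $\{0,1\}^{\mathbb N}$. There are a $G_\delta$ set $G\subset H$ and a continuous map $\pi:H\to\{0,1\}^{\mathbb N}$ with $\pi(G)=E$ [13, Sect. 14]. Choose proper open subsets $O_k$ of $\mathcal S_1$ with

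$$\bigcap_kO_{2k-1}=G,\qquad O_{2k}\cap H=\{z\in H\mid\pi(z)_k=1\}.$$

For $z\in\mathbb R^2$, let $q_k(z)=\max\{\langle u,z\rangle\mid u\in\mathcal S_1\setminus O_k\}$ and $\rho_k(z)=\|z\|-q_k(z)\ge0$. On $\mathcal S_1$, the function $\rho_k$ is positive exactly on $O_k$. Define

$$f_k(z,t)=\max\{t+\|z\|,q_k(z)\}-\max\{t+q_k(z),\|z\|\},\qquad f=\sum_{k\ge1}3^{-k}f_k.$$

Thus $f_k(z,t)$ is the point of $[-\rho_k(z),\rho_k(z)]$ nearest to $t$. The two maxima are sublinear and uniformly Lipschitz. So $f$ is DS, and its iterated directional derivatives can be computed term by term.

Put $\chi(z)=\sum_{k:\,z\in O_k}3^{-k}$ for $z\in\mathcal S_1$. We claim that for $\alpha>0$,

$$(0,0,\alpha)\in\partial_Rf\iff\alpha\in\chi(\mathcal S_1).\tag{14}$$

Let $z\in\mathcal S_1$. If $z\in O_k$, then $f_k=t$ near $(z,0)$. Otherwise

$$0\le\rho_k(z+u)\le\|z+u\|-\langle z,z+u\rangle=o(\|u\|),$$

so $f_k$ has zero derivative at $(z,0)$. Hence $\nabla f(z,0)=(0,0,\chi(z))$, which proves "$\Leftarrow$".

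Conversely, let $v=(0,0,\alpha)\in\partial_Ff_\omega\cup\partial_F^+f_\omega$. If $\omega$ is empty, then every $(z,0)$ with $z\in\mathcal S_1$ is an extremum of $f-\langle v,\cdot\rangle$, so $v=\nabla f(z,0)$. If $\omega$ begins with $(z,0)$, then again $v=\nabla f(z,0)$.

It remains to consider frames beginning with $l=(z,t)$, $t\ne0$. As $f$ is odd in $t$, we may assume $t>0$. The identity $\langle v,l\rangle=f(l)$ reads

$$\alpha=\sum_k3^{-k}\min\{1,\rho_k(z)/t\}.$$

In particular, $z\ne0$. Each $f_k$ has $t$-slopes in $[0,1]$, and it is independent of $t$ near $l$ if $\rho_k(z)<t$. Since $\alpha$ lies between $f_\omega(e^3)$ and $-f_\omega(-e^3)$, we also get

$$\alpha\le\sum_{k:\,\rho_k(z)\ge t}3^{-k}.$$

So no $\rho_k(z)$ lies in $(0,t)$, and $\alpha=\chi(z/\|z\|)$. This proves (14).

Ternary expansions with digits $0$ and $1$ are unique. By (14), $E$ is therefore the preimage of $\partial_Rf$ under the continuous map

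$$\sigma\mapsto\Big(0,\ 0,\ \sum_{k\ge1}\big(3^{1-2k}+\sigma_k3^{-2k}\big)\Big).$$

Consequently, $\partial_Rf$ is not a Borel set.

## 5 Conclusions

For DS functions, the visualization of the directed subdifferential gives the Mordukhovich symmetric subdifferential exactly in the plane, and it gives the correct Hausdorff dimension in $\mathbb R^3$. From $\mathbb R^4$ on, taking the closure can raise the dimension from at most $\lceil\sqrt{n-1}\,\rceil$ to $n-1$.

Suppose that $\dim\partial_Rf$ and $\operatorname{Dim}\partial_Bf$ are both at most an integer $d\ge3$. Then $\dim\partial_M^0f\le d^2+2d$ by Theorem 3.2, and the value $d^2+d-1$ occurs by Theorem 3.8.

We do not know whether $\operatorname{Dim}\partial_Bf$ is bounded by a function of $\dim\partial_Rf$ alone. By (6), a linear bound would make the quadratic gap optimal in order among all DS functions.
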